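# The cost of computing fixed points of contractions from perturbed values, in fixed and in large dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of the fixed point of a contraction in Euclidean $\mathbb R^d$, when a value of the map with error $\delta$ costs $c(\delta)$. Quadratic lower bounds on the total cost are known for a prescribed iteration. We ask what arbitrary deterministic algorithms can achieve. For every cost function with $c(\delta/2)=O(c(\delta))$ and every modulus of continuity of the derivative, we find the worst-case complexity up to a constant factor, both in sufficiently large dimension and (for a nonzero modulus) in fixed dimension. For $c(\delta)=\log_2(2/\delta)$ and accuracy $2^{-N}$, every order $N^\tau$ with $1<\tau\le2$ occurs. If the derivative is $\beta$-Hölder and $d\ge2(1+1/\beta)N\log_2N$, the complexity is $(1+1/\beta)N\log_2N+O(N)$. In contrast, for $d\ge N^2$, every algorithm with a nonincreasing sequence of $\delta$'s has cost $\Omega(N^2)$.

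## 1. Introduction

This paper concerns equations $x=\phi(x)$ in which the contraction $\phi$ can only be evaluated approximately. The user selects the admissible error $\delta$ of each evaluation and pays $c(\delta)$ for it. This happens in variable precision arithmetic, and whenever a value of $\phi$ comes from another numerical process.

For scalar equations such costs were studied by Brent [3]; a general theory of priced noisy information is given in [11]. Optimal precision schedules for given optimization methods are found in [12], and lower bounds for convex minimization with power costs in [10]. Our starting point is the work of Kacewicz [6]. He proved that, for cost functions growing fast enough, a perturbed iteration reaches accuracy $\varepsilon$ at cost $O(c(\varepsilon))$. He also found two cases in which the cost has order $c(\varepsilon)^2$: linear convergence with $c(\delta)=\log1/\delta$, and superlinear convergence with $c(\delta)=\log\log1/\delta$. His lower bounds apply when $\phi$ is evaluated at the successive iterates, and they assume that perturbations never help.

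Is the quadratic cost a property of the iteration, or of the problem? More generally, what is the least total cost if the same perturbed values, at the same prices, may be requested at any points and combined in any way?

We answer this for deterministic algorithms in the worst case, assuming $c(\delta/2)=O(c(\delta))$. Let $\varepsilon=2^{-N}$, $c_n=c(2^{-n})$ and $c_{-1}=0$. The smoothness of $\phi$ enters only through $J_n$, the number of bits of a directional derivative that can be recovered from $n$-bit values. The complexity has order

$$
c_N+\sum_{n=0}^N(c_n-c_{n-1})\frac{N-n}{J_n}
\qquad\text{or}\qquad
c_N+\sum_{n=1}^N\frac{c_n}{J_n}.
$$

The first expression applies in sufficiently large dimension (Theorems 1 and 3). The second applies in fixed dimension, unless the class consists of affine maps (Theorem 4).

The result in large dimension rests on a structural fact. Every binary search tree yields a precision sequence that suffices (Lemma 1). Conversely, every algorithm using fewer than $d/2$ evaluations can be forced to request a subsequence of the same form (Theorem 2).

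Several ingredients are borrowed. For linear systems, recursive reuse of low precision is Kiełbasiński's binary cascade [7]. Directional difference quotients are the basis of Jacobian-free Newton methods [8]. Choosing orthogonal directions against an algorithm goes back to Nemirovsky and Yudin [9]; see [5] for smooth contractions with exact information. The splitting argument of Lemma 4 is adapted from work on universal permutations [1], see also [2]. To our knowledge, the two general formulas, the structure theorem, and the exact constant below are new.

In Section 6 we apply the results to the cost measured in bits. The quadratic order is unavoidable without smoothness, and every exponent between 1 and 2 occurs for a suitable modulus. For a $\beta$-Hölder derivative in large dimension, the complexity is $(1+1/\beta)N\log_2N+O(N)$ (Theorem 5). The leading term does not depend on the contraction factor.

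## 2. Perturbed evaluations of a contraction

Let $B\subset\mathbb R^d$ be the closed Euclidean ball of radius 3 about the origin, and let $\log=\log_2$. Fix $q\in(0,1)$ and a *modulus* $\omega:[0,\infty)\to[0,\infty)$, that is, a continuous nondecreasing function with $\omega(h)/h$ nonincreasing. The class $\mathcal F$ consists of the $C^1$ maps $\phi:B\to\mathbb R^d$ that have a fixed point $\alpha$ with $\|\alpha\|\le1$ and satisfy

$$
\|\phi'(x)\|\le q,\qquad \|\phi'(x)-\phi'(y)\|\le\omega(\|x-y\|),\qquad x,y\in B. \tag{1}
$$

For $\omega\equiv2$ the second condition is void. For $\omega\equiv0$ it says that $\phi$ is affine.

### 2.1. The cost function and the complexity

An *evaluation* at $z\in B$ with *precision* $\delta\in(0,1]$ returns an arbitrary $y$ with $\|y-\phi(z)\|\le\delta$. It costs $c(\delta)$, where $c$ is positive and nonincreasing, and

$$
c(\delta/2)\le D\,c(\delta),\qquad 0<\delta\le1, \tag{2}
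$$

for a constant $D$. This is essentially condition (36) of [6]. Only evaluations are charged.

Throughout, $\varepsilon=2^{-N}$ with an integer $N\ge1$. An *$\varepsilon$-algorithm* chooses points and precisions deterministically and adaptively. For every $\phi\in\mathcal F$ and all admissible answers, it must stop and return a point within $\varepsilon$ of $\alpha$. Each such execution is called a *run*. The complexity $\operatorname{comp}(\varepsilon,d)$ is the infimum, over $\varepsilon$-algorithms, of the supremum of the total cost over all runs.

### 2.2. The accuracy of difference quotients

For $\delta,\sigma>0$ put

$$
\eta(\delta)=\min_{0<h\le1}\max\{\delta/h,\ \omega(h)\},\qquad
h(\sigma)=\max\{h\in[0,1]:\omega(h)\le\sigma\},\qquad
\psi(\sigma)=\sigma h(\sigma),
$$

with $h(\sigma)=0$ if the set is empty. Up to a constant, $\eta(\delta)$ is the error of the best difference quotient formed from values of precision $\delta$. The function $\psi$ is nondecreasing, $\psi(\sigma)\le\sigma$, and

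$$
\eta(\delta)\le\sigma\iff\delta\le\psi(\sigma). \tag{3}
$$

Let $J_n=\max\{1,\log(1/\eta(2^{-n}))\}$. Since $\eta(\delta)\le\eta(2\delta)\le2\eta(\delta)$, we have

$$
J_n\le J_{n+1}\le J_n+1. \tag{4}
$$

With $c_n=c(2^{-n})$ for $n\ge0$ and $c_{-1}=0$, define

$$
\nu_n=1+\frac{N-n}{J_n},\qquad
S(N)=\sum_{n=0}^N(c_n-c_{n-1})\nu_n,\qquad
S_0(N)=c_N+\sum_{n=1}^N\frac{c_n}{J_n}. \tag{5}
$$

In large dimension, $\nu_n$ will turn out to be the order of the number of evaluations that need precision about $2^{-n}$ or better.

### 2.3. Iterations driven by a tree

For integers $a\le b$ write $(a,b]=\{a+1,\dots,b\}$. A *tree* on a nonempty interval $(a,b]$ is built recursively. We choose a root $k\in(a,b]$, set

$$
s_k=a,\qquad t_k=b,\qquad \ell_k=b-a,
$$

and build trees on $(a,k-1]$ and $(k,b]$. Every tree on $(0,K]$ has two properties.

**(T1)** If $s=s_k\ge1$, then $s$ is an ancestor of $k$. Hence $t_s\ge t_k$ and $\ell_s>\ell_k$.

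**(T2)** Every nonempty $(a,b]\subset(0,K]$ contains a $k$ with $s_k\le a$ and $t_k\ge b$, namely the first of its elements to be chosen as a root.

Let $\rho=(1+q)/2$ and $\gamma=(1-q)/10$. Given a tree on $(0,K]$, put

$$
\sigma_k=\frac{\gamma\rho^{\ell_k}}{4\ell_k^2},\qquad
\delta_k=\max\{\gamma\rho^{t_k},\ \psi(\sigma_k)\}. \tag{6}
$$

Starting from $x_0=0$, we compute $x_1,\dots,x_K$. Step $k$ uses one evaluation, with precision $\delta_k$.

(a) If $\psi(\sigma_k)\le\gamma\rho^{t_k}$, we evaluate at $x_{k-1}$ and take the answer as $x_k$.

(b) Otherwise let $s=s_k$ and $\lambda=h(\sigma_k)/(4\rho^s)$. The inequality $\psi(\sigma_k)>\gamma\rho^{t_k}$ gives $\lambda>1$, and hence $s\ge1$. We evaluate at

$$
z=x_{s-1}+\lambda(x_{k-1}-x_{s-1}),
$$

receive $y$, and set $x_k=(1-1/\lambda)x_s+y/\lambda$.

**Lemma 1.** *For every tree and every $\phi\in\mathcal F$, all evaluation points lie in $B$, and $\|x_k-\alpha\|\le\rho^k$ for $0\le k\le K$.*

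**Proof.** Let $E_k=\|x_k-\phi(x_{k-1})\|$. We prove the assertion by induction, together with

$$
E_k\le\gamma\rho^{t_k}\Bigl(1+2\sum_{j\ge\ell_k}j^{-2}\Bigr). \tag{7}
$$

The earlier iterates have norm at most 2. In case (a), inequality (7) is immediate.

In case (b), the vector $u=x_{k-1}-x_{s-1}$ satisfies $\|u\|\le2\rho^{s-1}\le4\rho^s$. Thus $\lambda\|u\|\le h(\sigma_k)\le1$ and $z\in B$. We have

$$
\Bigl(1-\frac1\lambda\Bigr)\phi(x_{s-1})+\frac{\phi(z)}\lambda-\phi(x_{k-1})
=\int_0^1\bigl[\phi'(x_{s-1}+\xi\lambda u)-\phi'(x_{s-1}+\xi u)\bigr]u\,d\xi .
$$

The norm of the integral is at most $\omega(h(\sigma_k))\|u\|\le4\rho^s\sigma_k$. Also $\delta_k/\lambda=4\rho^s\sigma_k$. Therefore

$$
E_k\le E_s+8\rho^s\sigma_k=E_s+2\gamma\rho^{t_k}\ell_k^{-2},
$$

and (7) follows from (T1).

Finally, $t_k\ge k$ and (7) give $E_k\le5\gamma\rho^{k-1}$. Hence $\|x_k-\alpha\|\le(q+5\gamma)\rho^{k-1}=\rho^k$. □

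The sequence $\{x_k\}$ is still a perturbed iteration of $\phi$. It escapes the lower bound of [6] because step (b) obtains an accurate value of $\phi(x_{k-1})$ from an old accurate value and a new cheap one.

## 3. Selected trees: upper bounds on the total cost

Call a tree *balanced* if each root is a middle element of its interval. In a balanced tree on $L$ elements there are at most $2^j$ nodes of depth $j$, and they have $\ell_k\le2^{-j}L$. Hence

$$
\#\{k:\ell_k\ge m\}\le2L/m\qquad\text{for every real } m>0. \tag{8}
$$

Let $r=\log(1/\rho)\in(0,1)$ and $K=\lceil N/r\rceil$. Then $\rho^K\le\varepsilon$ and $rK<N+1$. For $1\le t\le K$ put

$$
L(t)=\min\{t,\ \lceil J_{\lfloor rt\rfloor}\rceil\}.
$$

We build a tree on $(0,K]$ as follows. The root of $(0,t]$ is $t-L(t)+1$, the tree to its right is balanced, and the tree on $(0,t-L(t)]$ is built by the same rule. This divides $(0,K]$ into *blocks* $(t-L(t),t]$. Every node of such a block has $t_k\le t$.

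Fix $0\le n\le N$ and suppose that $\delta_k<\gamma2^{-n}$. By (6), the block containing $k$ has right end $t>n/r$; call such blocks relevant. By (3) and (6) we also have $\eta(2^{-n})>\sigma_k$. Since $\log(1/\sigma_k)\le A\ell_k$ with $A=3+\log(4/\gamma)$, it follows that $\ell_k\ge J_n/A$. By (8), a block of length $L$ contains at most $1+2AL/J_n$ such nodes.

All relevant blocks except the leftmost have length at least $J_n$, and their total length is at most $(N-n+1)/r$. By (4), the leftmost one has length at most $J_N+1\le J_n+N-n+1$. Summing over the blocks, we get

$$
\#\{k:\delta_k<\gamma2^{-n}\}\le C\nu_n, \tag{9}
$$

where $C$ depends only on $q$.

All the precisions lie in $(\gamma2^{-N-1},\gamma)$. Let $n_k$ be the largest $n\le N$ with $\delta_k<\gamma2^{-n}$. Then $\delta_k\ge\gamma2^{-n_k-1}$, so by (2) the cost $c(\delta_k)$ is at most a constant times

$$
c_{n_k}=\sum_{n=0}^{n_k}(c_n-c_{n-1}).
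$$

Summing over $k$ and using (9) proves our first theorem.

**Theorem 1.** *Under (2), for every modulus $\omega$ and all $d,N\ge1$, the method above is an $\varepsilon$-algorithm with total cost at most $C_1S(N)$. The constant $C_1$ depends only on $q$ and $D$. The precision sequence is fixed in advance and depends neither on $c$ nor on $d$.*

## 4. Arbitrary algorithms: lower bounds on the total cost

In this section $d\ge2$ and $\varepsilon<q/4$. Put $\theta=q/2$ and $\bar r=\log(1/\theta)>1$. Let $M\ge1$ be the largest integer with $\theta^M>2\varepsilon$.

### 4.1. A family of contractions

Let $\chi$ be the even continuous function equal to 1 on $[0,3]$, linear on $[3,6]$, and 0 on $[6,\infty)$. For integers $0\le s<t$ define

$$
p_{s,t}=\max\{\theta^s,\ h(6\theta^{t-s})\},\qquad
g_{s,t}(\xi)=\theta^{t-s}\int_0^\xi\chi(\zeta/p_{s,t})\,d\zeta .
$$

Let $\Delta(s,t)$ be the integer power of two in $[9\theta^{t-s}p_{s,t},\,18\theta^{t-s}p_{s,t})$. Then

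$$
2|g_{s,t}|\le\Delta(s,t)<18\theta^{t-s}p_{s,t}=\max\{18\theta^t,\ 3\psi(6\theta^{t-s})\}. \tag{10}
$$

The last expression is nondecreasing in $s$, and therefore so is $\Delta(s,t)$.

Consider finitely many orthonormal vectors $v_0,v_1,\dots$, with integer *levels* $\tau_0=0,\tau_1,\dots$. Suppose that each $j\ge1$ has a *parent* $\pi(j)<j$ of smaller level, and that children of the same parent have different levels. Set

$$
\phi(x)=\tfrac12v_0+\sum_{j\ge1}g_{\tau_{\pi(j)},\tau_j}\bigl(\langle x,v_{\pi(j)}\rangle\bigr)\,v_j. \tag{11}
$$

**Lemma 2.** *The map (11) belongs to $\mathcal F$, and its fixed point is $\alpha=\frac12\sum_j\theta^{\tau_j}v_j$.*

**Proof.** Since $p_{s,t}\ge\theta^s$, we have $g_{s,t}(\theta^s/2)=\theta^t/2$. Thus $\phi(\alpha)=\alpha$. A vector is determined by the levels along its path from $v_0$, so at most $2^{t-1}$ vectors have level $t\ge1$. As $\theta<1/2$, this gives $\|\alpha\|^2\le3/8$.

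An operator $\sum_ja_jv_jv_{\pi(j)}^T$ has norm

$$
\max_i\Bigl(\sum_{\pi(j)=i}a_j^2\Bigr)^{1/2}\le\max_i\sum_{\pi(j)=i}|a_j|.
$$

Hence $\|\phi'\|\le\sum_{\ell\ge1}\theta^\ell\le q$. For the second condition in (1), fix $s$ and write $g_\ell=g_{s,s+\ell}$, $p_\ell=p_{s,s+\ell}$. It suffices to show that

$$
\sum_{\ell\ge1}|g_\ell'(\xi)-g_\ell'(\xi')|\le\omega(w),\qquad \xi,\xi'\in[-3,3],\quad w=|\xi-\xi'|>0. \tag{12}
$$

The terms with $p_\ell=1$ vanish, and we discard them. For the others, $\omega>6\theta^\ell$ on $(p_\ell,1]$, so $\omega(p_\ell)\ge6\theta^\ell$. A sum of distinct powers of $\theta$ is at most twice its largest term. Consequently

$$
\sum_{\ell:\,p_\ell\le a}\theta^\ell\le\omega(a)/3\qquad\text{for every } a>0. \tag{13}
$$

The terms with $p_\ell\le w$ thus contribute at most $\omega(w)/3$ to (12).

Now let $p_\ell>w$. Almost everywhere, $g_\ell''(\zeta)$ vanishes unless $3p_\ell<|\zeta|<6p_\ell$, and in that range $|g_\ell''(\zeta)|\le2\theta^\ell/|\zeta|$. The sum of $|g_\ell''(\zeta)|$ over these $\ell$ is therefore zero for $|\zeta|\le w$. For $|\zeta|>w$, by (13), it is at most

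$$
\frac{2\omega(|\zeta|)}{3|\zeta|}\le\frac{2\omega(w)}{3w}.
$$

Integration between $\xi$ and $\xi'$ completes the proof of (12). □

### 4.2. The precision sequence contains a tree

Call a finite sequence $\delta_1,\delta_2,\dots$ *universal for $(a,b]$* if, for every chain of integers $a=b_0<b_1<\dots<b_m=b$, there are indices $i_1<\dots<i_m$ with

$$
\delta_{i_l}<\Delta(b_{l-1},b_l),\qquad l=1,\dots,m.
$$

We then say that the sequence *matches* the chain. For $a=b$ every sequence is universal.

**Lemma 3.** *Every $\varepsilon$-algorithm has a run with at least $d/2$ evaluations, or a run whose precision sequence is universal for $(0,M]$.*

**Proof.** We build a map (11) while answering the requests $(z_i,\delta_i)$. At time 0 we create $v_0$. When a vector $v_j$ is created, all pairs $(j,t)$ with $t>\tau_j$ become *open*. The *threshold* of such a pair is $\Delta(\tau_j,t)$. The pair is *closed* by the first later request whose $\delta_i$ is smaller than the threshold.

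If request $i$ closes some pairs, we select among them a pair $(j,t)$ with the least $t$. We then create one vector, with parent $j$ and level $t$, orthogonal to all previous vectors and to $z_1,\dots,z_i$. This is possible if $2i<d$. Whether or not a vector was created, we answer with the value at $z_i$ of the current map (11). Each pair is used at most once, so Lemma 2 applies at every stage.

We claim that answer $i$ remains admissible for all later maps. Consider the terms added to (11) after time $i$. If the parent was created at time $i$ or later, it is orthogonal to $z_i$, and the term vanishes at $z_i$. The remaining terms come from pairs that were open before request $i$ and survived it, so their thresholds are at most $\delta_i$.

Take two of these pairs, used at times $i'<i''$. Request $i'$ closed the first and left the second open, so the second has a strictly smaller threshold. The thresholds are thus distinct powers of two, and their sum is at most $2\delta_i$. By (10), the added terms change the value at $z_i$ by at most $\delta_i$. This proves the claim. The same argument applies if we append one final vector, using any pair that is still open.

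If the algorithm makes a request with $2i\ge d$, we keep the current map and answer exactly from then on. This gives the first alternative.

Otherwise it stops after $T<d/2$ requests. There are at most $T+1<d$ vectors, so some unit vector $v$ is orthogonal to all of them. Suppose that a pair $(j,t)$ with $t\le M$ is still open. Appending $v$ or $-v$, with parent $j$ and level $t$, gives two maps in $\mathcal F$ consistent with all the answers. Their fixed points are at distance $\theta^t>2\varepsilon$, which is impossible. Hence all pairs with $t\le M$ have been closed.

Take a chain $0=b_0<\dots<b_m=M$. Suppose that a vector $v_j$ with $\tau_j\le b_{l-1}$ was created at time $i_{l-1}$; this holds for $l=1$ with $i_0=0$. The pair $(j,b_l)$ is closed at some time $i_l>i_{l-1}$, and

$$
\delta_{i_l}<\Delta(\tau_j,b_l)\le\Delta(b_{l-1},b_l).
$$

By the selection rule, the vector created at time $i_l$ has level at most $b_l$. By induction the chain is matched. □

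**Lemma 4.** *If a sequence is universal for $(a,b]$, then there are a tree on $(a,b]$ and indices $i_{a+1}<\dots<i_b$ such that $\delta_{i_k}<\Delta(s_k,t_k)$ for all $k$.*

**Proof.** We use induction on $b-a$, the case $a=b$ being trivial. The chain $a<b$ gives an index $i$ with $\delta_i<\Delta(a,b)$. Let $P$ and $Q$ be the parts of the sequence before and after $i$. Let $k\in(a,b]$ be the largest number such that $P$ is universal for $(a,k-1]$.

We show that $Q$ is universal for $(k,b]$. This is clear for $k=b$. If $k<b$, some chain from $a$ to $k$ is not matched by $P$. Extend it by an arbitrary chain from $k$ to $b$. The whole sequence matches the extended chain, and the match of the first part ends at index $i$ or later. The second part is therefore matched by $Q$.

Take $k$ as the root, set $i_k=i$, and apply the induction hypothesis to $P$ and $Q$. □

Lemmas 3 and 4, with (10), give a necessary condition of the same form as the sufficient condition (6).

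**Theorem 2.** *Let $d\ge2$ and $\varepsilon<q/4$. If an $\varepsilon$-algorithm always uses fewer than $d/2$ evaluations, then there are a run, a tree on $(0,M]$, and indices $i_1<\dots<i_M$ such that*

$$
\delta_{i_k}<\max\{18\theta^{t_k},\ 3\psi(6\theta^{\ell_k})\},\qquad k=1,\dots,M. \tag{14}
$$

### 4.3. The total cost

A run with at least $d/2$ evaluations costs at least $c_0d/2$. It remains to consider a run satisfying (14). For $0\le n\le N$, let $\mu_n$ be the number of its evaluations with $\delta_i\le(36/\theta)2^{-n}$.

Put $L=\lceil J_n\rceil+3\le5J_n$. Then $6\theta^L<2^{-J_n}\le\eta(2^{-n})$, so $\psi(6\theta^L)<2^{-n}$ by (3). Consider $t=M$ and all numbers $t=M-L,M-2L,\dots$ that exceed $n/\bar r$. Since $\theta^{M+1}\le2\varepsilon$, each of them satisfies $\theta^t\le2^{1-n}/\theta$.

The corresponding intervals $(\max\{0,t-L\},t]$ are disjoint. By (T2), each contains a node with $t_k\ge t$ and with either $\ell_k\ge L$ or $s_k=0$. If $s_k=0$, the right side of (14) equals $18\theta^{t_k}$. In both cases evaluation $i_k$ is counted in $\mu_n$, so

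$$
\mu_n\ge\max\{1,\ (M-n/\bar r)/L\}. \tag{15}
$$

Since $N\le\bar rM+\bar r+1$, this yields $\nu_n\le8\bar r\mu_n$.

Let $g=\lceil\log(36/\theta)\rceil$, and let $n_i$ be the largest $n\le N$ for which evaluation $i$ is counted in $\mu_n$. By (2), $c_{n_i}\le c(2^{-g}\delta_i)\le D^gc(\delta_i)$. Hence

$$
D^g\sum_ic(\delta_i)\ge\sum_{n=0}^N(c_n-c_{n-1})\mu_n\ge\frac{S(N)}{8\bar r}.
$$

Suppose, in addition, that the precision sequence is nonincreasing. By (T2), the interval $(0,k]$ contains a node $j$ with $s_j=0$ and $t_j\ge k$. Thus $\delta_{i_k}\le\delta_{i_j}<18\theta^k$ for every $k$, and (15) holds with $L=1$. We may then replace every $J_n$ by 1, which turns $S(N)$ into $\sum_{n=0}^Nc_n$. Together with Theorem 1, we have proved the following.

**Theorem 3.** *Let (2) hold, $d\ge2$ and $\varepsilon<q/4$. There is $C_2>0$, depending only on $q$ and $D$, such that for every modulus $\omega$:*

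*(i) We have*

$$
\min\{c_0d/2,\ C_2S(N)\}\le\operatorname{comp}(\varepsilon,d)\le C_1S(N).
$$

*In particular, $\operatorname{comp}(\varepsilon,d)=\Theta(S(N))$ for $d\ge S(N)/c_0$.*

*(ii) An $\varepsilon$-algorithm with $\delta_1\ge\delta_2\ge\cdots$ in every run has worst-case cost at least*

$$
\min\Bigl\{c_0d/2,\ C_2\sum_{n=0}^Nc_n\Bigr\}.
$$

Part (ii) does not involve $\omega$. In large dimension, smoothness reduces the order of the cost only if the algorithm returns to cheap evaluations after expensive ones.

## 5. Fixed dimension

Now let $d\ge1$ be fixed and $\omega\not\equiv0$, so that $\omega(1)>0$. Constants may depend on $d,q,D$ and $\omega$. The upper bound uses a discrete Newton method with growing accuracy, as in [3, 6]. The lower bound is in the spirit of [4].

### 5.1. The upper bound

Suppose that $\|x-\alpha\|\le2^{-n}$ with $n<N$, and let $J^*$ be a large constant. If $J_n\le J^*$, a bounded number of ordinary iteration steps with precision $(1-q)2^{-n-2}$ gives error at most $2^{-n'}$, where $n'=n+1$.

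If $J_n>J^*$, let $n'=\min\{N,n+\lceil J_n/2\rceil\}$. Let $h$ attain the minimum defining $\eta(2^{-n})=2^{-J_n}$; then $h\ge2^{-n}$. With precision $\delta=(1-q)2^{-n'}/8$, evaluate at $x$, obtaining $y$, and at the $d$ points $x+he_j$, where $e_j$ are the coordinate vectors. The matrix $G$ of difference quotients satisfies $\|G-\phi'(x)\|\le3\sqrt d\,2^{-J_n}$. For $x'=x+(I-G)^{-1}(y-x)$ we have

$$
\|(I-G)(x'-\alpha)\|=\|y-\phi(\alpha)-G(x-\alpha)\|\le\delta+(3\sqrt d+1)2^{-n-J_n}.
$$

If $J^*$ is large enough, then $\|(I-G)^{-1}\|\le2/(1-q)$ and $\|x'-\alpha\|\le2^{-n'}$.

In either case the stage costs $O(c_{n'})$. Unless $n'=N$, we have $J_n=O(n'-n)$, and (4) gives

$$
c_n=O\Bigl(\sum_{n<j\le n'}c_j/J_j\Bigr).
$$

Starting from $x=0$, $n=0$, we charge each stage to the interval covered by the next one, and the last two stages to $c_N$. The total cost is $O(S_0(N))$.

### 5.2. The lower bound

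We first check that

$$
\omega(2^{-n})\ge\min\{1,\omega(1)\}\,2^{-2J_n-2}. \tag{16}
$$

Let $\delta=2^{-n}$ and $\sigma=2^{-J_n-1}<\eta(\delta)$. If $\delta\le\sigma$, then $\omega(\delta/\sigma)>\sigma$, and so $\omega(\delta)>\sigma^2$. Otherwise $\omega(\delta)\ge\omega(1)\delta\ge\omega(1)\sigma$. This proves (16).

Put $n_0=0$, $n_{i+1}=n_i+\lceil A_0J_{n_i}\rceil$ and $w_i=2^{-n_i}$, with a large constant $A_0\ge2$. Fix a $C^2$ function $\Lambda:\mathbb R\to[0,1]$ equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Given signs $\epsilon_i$, define

$$
\alpha_0=0,\qquad \alpha_i=\alpha_{i-1}+\epsilon_iw_i,\qquad
f_i(\xi)=\epsilon_iw_i\,\Lambda\Bigl(\frac{\xi-\alpha_{i-1}}{w_{i-1}}\Bigr).
$$

Since $w_i\le w_{i-1}/4$, the support of $f_{i+1}$ lies in the central interval where $f_i=\epsilon_iw_i$. Thus $f_1+\dots+f_i$ has fixed point $\alpha_i$, and at each point at most one $f_j'$ is nonzero.

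By (16), a large $A_0$ makes $w_i/w_{i-1}$ smaller than any prescribed multiple of $\min\{1,\omega(w_{i-1})\}$. We also have $\omega(w)\min\{1,a/w\}\le\omega(a)$ for all $a,w>0$. We can therefore ensure that $|f_i'|\le q$ and that $f_i'$ has modulus of continuity at most $\omega/2$. Then all the maps

$$
\phi_i(x)=(f_1+\dots+f_i)(\langle x,e_1\rangle)\,e_1,\qquad \phi_0=0,
$$

belong to $\mathcal F$.

We answer each request $(z,\delta)$ with the current map, after the following update. If the current map is $\phi_{i-1}$, $w_i>\varepsilon$ and $\delta<2w_i$, we pass to $\phi_i$, choosing $\epsilon_i$ so that $|\alpha_i-\langle z,e_1\rangle|\ge w_i$. All later summands then vanish at $z$. If instead $\delta\ge2w_i$, the later summands total at most $\delta$. So all answers remain admissible.

The algorithm cannot stop at $\phi_{i-1}$ while $w_i>\varepsilon$, because both signs $\epsilon_i$ are still possible. It thus makes a separate evaluation with $\delta<2w_i$ for each $i\ge1$ with $n_i<N$, and pays at least $D^{-1}c_{n_i}$ for it. Constant maps show that the worst-case cost is also at least $c_N$. Finally,

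$$
\sum_{n_{i-1}<n\le\min\{n_i,N\}}\frac{c_n}{J_n}\le(A_0+1)\,c_{\min\{n_i,N\}}.
$$

Summing over $i$ completes the proof of the following result.

**Theorem 4.** *Let (2) hold and $\omega\not\equiv0$. For each fixed $d\ge1$,*

$$
\operatorname{comp}(\varepsilon,d)=\Theta(S_0(N)),
$$

*with constants depending on $d,q,D$ and $\omega$.*

## 6. Application

We now take $c(\delta)=\log(2/\delta)$, so that $c_n=n+1$. The elementary bounds

$$
\max\bigl\{\delta,\ \min\{1,\omega(\delta)\}\bigr\}\le\eta(\delta)\le\max\{\sqrt\delta,\ \omega(\sqrt\delta)\}
$$

give the orders of $J_n$ in the table below. Theorems 3 and 4 then give the orders of the complexity. The second and third moduli are taken constant for $h\ge1/4$.

| $\omega(h)$ | $J_n$ | fixed $d$ | $d\ge S(N)$ |
|---|---|---|---|
| $2$ | $1$ | $N^2$ | $N^2$ |
| $1/\log(1/h)$ | $\log n$ | $N^2/\log N$ | $N^2/\log N$ |
| $2^{-(\log 1/h)^a}$, $0<a<1$ | $n^a$ | $N^{2-a}$ | $N^{2-a}$ |
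| $Hh^\beta$, $H>0$, $0<\beta\le1$ | $n$ | $N$ | $N\log N$ |

The quadratic order found in [6] for linear convergence is thus the true complexity when no smoothness is assumed. For smooth maps it can be avoided. By Theorem 3(ii), however, monotone precision sequences cost $\Omega(N^2)$ when $d\ge N^2$, even for affine maps.

For the last row we can find the leading term exactly. Put $\kappa=1+1/\beta$ if $\omega(h)=Hh^\beta$, and $\kappa=1$ if $\omega\equiv0$. In both cases

$$
\log(1/\psi(\sigma))=\kappa\log(1/\sigma)+O(1),\qquad 0<\sigma\le3. \tag{17}
$$

For the upper bound, apply Lemma 1 to a balanced tree on $(0,K]$, with $K=\lceil N/r\rceil$. The intervals at each depth are disjoint, so $\sum_k\ell_k\le K(\log K+1)$. By (8),

$$
\sum_k\log\ell_k\le\sum_{j\ge0}\#\{k:\ell_k\ge2^j\}\le4K.
$$

By (6) and (17), the total cost is at most

$$
\kappa rK\log K+O(K)=\kappa N\log N+O(N).
$$

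For the lower bound, (17) shows that a run satisfying (14) costs at least

$$
\bar r\sum_{k=1}^M\min\{t_k,\kappa\ell_k\}-O(M). \tag{18}
$$

We claim that every interval $I\subset(0,M]$ with $m$ elements satisfies

$$
\sum_{k\in I}\min\{m,\ell_k\}\ge(m+1)\log(m+1)-m. \tag{19}
$$

This is clear for $m=0$. For $m\ge1$, one term equals $m$ by (T2). Removing it leaves two intervals with $m-1$ elements in total. By induction and the convexity of $x\log x$, the sum is at least

$$
m+(m+1)\log\frac{m+1}2-(m-1),
$$

which equals the right side of (19). (This is the recurrence that appears in [1].)

Starting from $b=M$, repeatedly remove the interval $(b-m,b]$ with $m=\lfloor b/(\kappa+1)\rfloor$, until fewer than $\kappa+1$ elements remain. On such an interval $t_k>b-m\ge\kappa m$, and $m\ge b/(2\kappa+2)$. By (19), its contribution to the sum in (18) is at least

$$
\kappa(m\log m-m)\ge\kappa\sum_{k=b-m+1}^b\log k-O(m).
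$$

The whole sum is therefore at least $\kappa\log M!-O(M)=\kappa M\log M-O(M)$. Since $\bar rM=N+O(1)$, the run costs at least $\kappa N\log N-O(N)$. Any run with at least $d/2$ evaluations costs at least $d/2$. In view of Theorem 2, we arrive at the following.

**Theorem 5.** *Let $c(\delta)=\log(2/\delta)$. Let $\omega(h)=Hh^\beta$ with $H>0$, $0<\beta\le1$ and $\kappa=1+1/\beta$, or let $\omega\equiv0$ and $\kappa=1$. Then, uniformly for $d\ge2\kappa N\log N$,*

$$
\operatorname{comp}(2^{-N},d)=\kappa N\log_2N+O(N)\qquad\text{as } N\to\infty .
$$

*The constant in the remainder depends only on $q$ and $\omega$.*

The general formulas also settle other cost functions for $\omega(h)=Hh^\beta$. For $c(\delta)=\log^a(2/\delta)$ with $a>1$, we get $S(N)=\Theta(N^a)$. The fixed point then costs a bounded multiple of one accurate evaluation, uniformly in $d$, while monotone sequences cost $\Omega(N^{a+1})$ in sufficiently large dimension.

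For $c(\delta)=\log\log(4/\delta)$ and fixed $d$, Theorem 4 gives the order $(\log N)^2$, that is, $c(\varepsilon)^2$. All maps used in Section 5.2 have $\phi'(\alpha)=0$, so this lower bound already holds for superlinearly convergent iteration functions. The second quadratic bound of [6] is therefore a property of the problem as well.
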